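\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Vs}{V^\star}
\newcommand{\Qs}{Q^\star}
\newcommand{\eps}{\varepsilon}

\title{Label Setting without a Sign Condition: Stochastic Shortest Path
Navigation in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot with noisy actuation must solve a stochastic shortest path problem
whenever its cost estimates change, ideally at the price of one run of
Dijkstra's algorithm. Arief, Akarma and Irfan showed that Dijkstra's algorithm
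is exact when certain reduced costs are nonnegative. Those costs, however, are
built from the unknown optimal value and must be supplied as input. This paper
removes both the sign condition and the input. If the reduced costs of the
outcomes have a bounded $p$th moment for some $p>1$, a deterministic multiscale
method computes the optimal value to accuracy $\eta$ in time nearly linear in
the number of transitions and logarithmic in $1/\eta$. The case $p=1$ already
contains every discounted Markov decision process. In the grid navigation model
no hypothesis on reduced costs is needed. For every map and every slip
probability below one, a single pass attains relative accuracy $\eta$ with
$O(\log(1/\eta))$ backups per cell, with a constant independent of the size and
layout of the map. For backup planners, a lower bound matches this count in the
accuracy, the slip and the cost ratio over an explicit range of parameters. The
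planner also gives an online learner with square root regret and nearly linear
work per episode, without assumptions on convergence or hitting times.
\end{abstract}

\section{Introduction}

A mobile robot that learns its traversal costs while working has to plan again
and again on the same map. When commanded moves can slip, each planning task is
a stochastic shortest path problem (SSP) \cite{bt91}. Value iteration solves it
with a number of sweeps that increases with the distance to the goal. Label
setting \cite{dijkstra,dial} avoids that factor, but its classical guarantee
needs causality: every outcome of an optimal action must lower the optimal
value \cite{bertsekas,vladimirsky}. Sideways slips usually violate this.

Arief, Akarma and Irfan \cite{dora} proposed a different condition. Let
$\sigma(s,a)$ be the intended successor of an action, and call
$\Qs(s,a)-\Vs(\sigma(s,a))$ its reduced cost. Their main result
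\cite[Prop.~1]{dora} says that if these numbers are nonnegative, and ties along
optimal actions are excluded, then Dijkstra's algorithm with them as weights
returns $\Vs$ and an optimal policy. The weights depend on $\Vs$, so this is a
representation of the solution and gives no running time for finding it. Their
learner DORA searches for the weights by a damped iteration, and its regret
bound assumes that this iteration has converged.

We show that the size of the reduced costs, whatever their sign, is enough to
control the cost of planning. Our method raises all unsettled labels together
on a common floor and spends work only on states that fall behind it. For light
tailed reduced costs one pass suffices. For heavy tailed ones the floor is
rolled back on a hierarchy of scales.

We make three contributions. First, we solve every SSP whose reduced costs have
a bounded moment of some order $p>1$ to high accuracy in nearly linear time
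(Proposition~\ref{prop:main}, the main result). The same statement at $p=1$
would cover all discounted problems (Proposition~\ref{prop:one}). Second, in the
navigation model of \cite{dora} with fixed parameters, we solve every map at
every slip probability below one to relative accuracy $\eta$ in time
$O(n\log(1/\eta))$, where $n$ is the number of cells
(Proposition~\ref{prop:map}). For randomly perturbed costs we obtain an exactly
optimal policy with high probability in time $O(n\log n)$. We also prove a
matching lower bound on the number of backups (Proposition~\ref{prop:lower}).
Third, we obtain the square root regret rate of \cite{dora} for a learner with
bounded work per episode (Proposition~\ref{prop:regret}).

Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:method} presents
the algorithms and their guarantees, Section~\ref{sec:disc} examines their
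scope, and Section~\ref{sec:concl} concludes. The longer proofs are in the
appendix.

\section{Related Work}\label{sec:related}

\subsection{Label Setting for Stochastic Problems}

Bertsekas \cite{bertsekas} extended Dijkstra's algorithm to SSPs with a
consistently improving optimal policy. Vladimirsky \cite{vladimirsky} and
Gaspard and Vladimirsky \cite{gaspard} gave conditions on the data that ensure
this property. McMahan and Gordon \cite{mcmahan} designed general solvers that
specialize to Dijkstra's algorithm on deterministic input. The inner loop of
DORA resembles operator splitting value iteration \cite{osvi}, which repeatedly
solves an approximate model with corrected costs.

\subsection{Narrow Band Methods}

The closest algorithms come from numerical analysis, where iterating inside a
moving band is an established response to non-causal schemes
\cite{cristiani}. Mirebeau and Mansour \cite{mansour} solve non-causal
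discretizations of anisotropic eikonal equations on $n$ points in time
$O(n\log^2(n/\eta))$. Mirebeau and Mouheb \cite{mouheb} choose the width of the
band adaptively and prove quasi-linear complexity by a contraction in
exponential (Kruzhkov) coordinates. The moving band and the exponential
comparison function in our Algorithm~\ref{alg:pass} belong to this line of
work. What we add is the multiscale method, which needs only polynomial moments
and allows arbitrarily long jumps, the regularity theorem for obstacle maps,
and a count of backups that is free of $\log n$ and tight.

\subsection{General Solvers and Lower Bounds}

For discounted problems with $n$ states and a bounded number of actions per
state, the interior point method of \cite{brand} takes time
$\tilde O(n^{2.5})$ with logarithmic dependence on the horizon and the
accuracy. See \cite{graur} for a recent account of the known bounds. The solver
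for separable linear programs in \cite{dong} gives $\tilde O(n^{3/2})$ for grid
structure. Our lower bound is related to the cubic bounds for moving mass along
a line by local averaging \cite{overhang,florescu}.

\subsection{Online Learning}

Optimistic algorithms attain the minimax regret for SSPs with unknown
transitions \cite{cohen,tarbouriech}. Like \cite{dora}, we take the motion
model as known and learn the costs. The statistical part of our analysis is the
usual optimism argument. The gain is in the planning time and the hypotheses.

\section{Problem Formulation}\label{sec:problem}

An SSP has a finite set $\Sset$ of $n$ states, a finite action set $\Aset$, a
kernel $P$, mean step costs $c$ and a cost free absorbing goal $g$. Let $m$ be
the number of triples with $P(s'|s,a)>0$. We measure costs in units of a known
lower bound $c_{\min}$.

\begin{assumption}\label{as:basic}
Some policy reaches $g$ with probability one from every state, and
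$c(s,a)\ge1$ for $s\ne g$.
\end{assumption}

A label vector $d$ always has $d(g)=0$. Write $\E_{s,a}$ for the expectation
over $s'\sim P(\cdot|s,a)$, and for $s\neq g$ put
\[
Td(s)=\min_a\{c(s,a)+\E_{s,a}d(s')\}.
\]
One evaluation of $Td(s)$ is a \emph{backup}. The operator $T$ is monotone, and
the optimal value $\Vs$ is its unique fixed point \cite{bt91}. Let
$\Qs(s,a)=c(s,a)+\E_{s,a}\Vs(s')$, let $J^\pi$ be the value of a policy $\pi$,
and let $\mathrm{gap}$ be the least positive value of $\Qs(s,a)-\Vs(s)$, or
$\infty$ if there is none. As in the appendix of \cite{dora}, episodes run to
absorption. Running times count arithmetic operations, comparisons and
roundings. We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

A \emph{map} is the following SSP from \cite{dora}. The states are a finite
connected set of free cells of $\mathbb Z^2$, and the four compass moves are
available in every cell. The robot moves in the commanded direction with
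probability $1-\eps$ and in each perpendicular direction with probability
$\eps/2$, where $\eps<1$. A blocked move leaves it in place. On entering a new
cell $s'$ it crashes with probability $q(s')$. We treat a crash as a transition
to $g$ and include the expected crash and bump penalties in $c$. The resulting
costs are arbitrary numbers in $[1,\chi]$. Put $\nu=\eps$ if $q\equiv0$.
Otherwise put $\nu=1/q_{\min}$, where $q_{\min}$ is the least positive value
of $q$.

\section{Method}\label{sec:method}

\subsection{Reduced Costs and Their Moments}

We attach a reduced cost to every outcome of an action.

\begin{definition}
For $s\ne g$, the reduced cost of $(s,a)$ is the random variable
$W=\Qs(s,a)-\Vs(s')$ with $s'\sim P(\cdot|s,a)$.
\end{definition}

Causality says that $W>0$ almost surely at optimal actions. The hypothesis of
\cite{dora} says that $W\ge0$ on the outcome $s'=\sigma(s,a)$. In every SSP,
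since $\Qs\ge\Vs$,
\begin{equation}
\E_{s,a}W=c(s,a),\qquad \Vs(s')\ge\Vs(s)-W. \label{eq:key}
\end{equation}

\begin{proposition}[Main result]\label{prop:main}
Let $1<p\le2$, and suppose that $\E_{s,a}|W|^p\le\kappa^p$ for all $s\ne g$ and
all $a$. Given $p$, $\kappa$ and $0<\eta\le1/2$, Algorithm~\ref{alg:multi}
computes $d$ with $\Vs-\eta\le d\le\Vs$ in time
\[
C_p\,m\,\kappa^{p/(p-1)}\,(\log m)^{O(1/(p-1))}\log(\kappa/\eta),
\]
where $C_p$ depends only on $p$.
\end{proposition}

The proof is in Appendix~\ref{app:multi}. Such labels determine the weights of
\cite{dora} to within $\eta$. They also give a policy directly.

\begin{lemma}[Greedy policy]\label{lem:greedy}
If $\Vs-\eta\le d\le\Vs$ with $\eta<1$, and $\pi$ attains the minimum in $Td$,
then $\Qs(s,\pi(s))\le\Vs(s)+\eta$ and $J^\pi\le\Vs/(1-\eta)$. If
$\eta<\mathrm{gap}$, then $\pi$ is optimal.
\end{lemma}

\begin{proof}
We have $\Qs(s,\pi(s))\le Td(s)+\eta\le\Vs(s)+\eta$. Since $c\ge1$,
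\[
(1-\eta)c(s,\pi(s))+\E_{s,\pi(s)}\Vs(s')\le\Vs(s).
\]
Summing along a trajectory gives the bound on $J^\pi$. If $\eta<\mathrm{gap}$,
the first inequality of the lemma holds with $\eta=0$, and so does the second.
\end{proof}

The requirement $p>1$ marks the point at which the problem becomes fully
general.

\begin{proposition}[First moments]\label{prop:one}
Every Markov decision process with discount $\gamma<1$, costs in $[0,1]$ and
optimal value $V_\gamma$ converts in linear time to an SSP with
$\E_{s,a}|W|\le2$ and $\Vs=(1-\gamma)^{-1}+(1-\gamma)V_\gamma$ off the goal.
\end{proposition}

\begin{proof}
Move to a new goal with probability $1-\gamma$ at each step, and replace each
cost $c$ by $1+(1-\gamma)c$. This gives the stated value. With
$H=1/(1-\gamma)$, both $\Vs$ and $\Qs$ lie in $[H,H+1]$ off the goal. Hence
$\E_{s,a}|W|\le\gamma+(1-\gamma)(H+1)=2$.
\end{proof}

A nearly linear bound at $p=1$ would therefore solve all discounted problems in
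nearly linear time with logarithmic dependence on the horizon, which to our
knowledge is open. With $\sigma\equiv g$ these instances also satisfy the sign
condition of \cite{dora}. So that condition alone does not make an SSP easier
than a general discounted problem.

\subsection{The Rising Floor}

Both of our algorithms start from $d=0$ and use one operation. Fix $h=1/4$.

\begin{definition}
For $X\subseteq\Sset\setminus\{g\}$, the operation $\textsc{Round}(\tau,X)$
simultaneously sets $d(s)\gets\tau\wedge Td(s)$ for all $s\in X$ with
$d(s)<\tau$. Such a state is \emph{active} in the round if
$T(d\wedge(\tau-h))(s)<\tau$ before the update.
\end{definition}

An updated state that is not active receives the label $\tau$. All such states
can share one stored number, the floor. By monotonicity of $T$, rounds preserve
$d\le Td$ and $d\le\Vs$. In particular, labels never decrease.

\begin{algorithm}[t]
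\caption{Single pass with $N$ backups per state}
\label{alg:pass}
\begin{algorithmic}[1]
\State $d\gets0$, $X\gets\Sset\setminus\{g\}$
\For{$t=1,2,\dots$ while $X\ne\emptyset$}
  \State $\textsc{Round}(th,X)$
  \State remove from $X$ the states first active in round $t-N+1$
\EndFor
\State \Return $d$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Single pass]\label{prop:pass}
Suppose that for some $\lambda>0$,
\begin{equation}
\E_{s,a}\,e^{-\lambda W}\le e^{-\lambda/2}\quad\text{for all $s\ne g$ and $a$}.
\label{eq:exp}
\end{equation}
Let $0<\eta\le1/2$ and $N=1+\lceil4\lambda^{-1}\log(1/\eta)\rceil$. Then
Algorithm~\ref{alg:pass} stops within $4\max\Vs+N$ rounds and returns $d$ with
$(1-\eta)\Vs\le d\le\Vs$.
\end{proposition}

\begin{proof}
A state that has not been active by round $t$ has label $th\le\Vs(s)$, which
bounds the number of rounds. Put $\mu=h/(1-\eta)\in[1/4,1/2]$ and
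$b=\eta\log(1/\eta)/((1-\eta)\lambda)$. For real $u$ and $x$ define
\[
f_u(x)=hu+y-\lambda^{-1}e^{\lambda y-1},\qquad y=x+b-\mu u.
\]
We use three facts.
\begin{itemize}
\item[(a)] $f_u(x)\le hu$, with equality when $y=1/\lambda$.
\item[(b)] $\max_uf_u(x)=(1-\eta)x$, attained at the value $u(x)$ for which
$\lambda y=1-\log(1/\eta)$.
\item[(c)] $c(s,a)+\E_{s,a}f_{u-1}(x-W)\ge f_u(x)$.
\end{itemize}
Facts (a) and (b) follow by differentiation. By \eqref{eq:key}, the left side
of (c) equals
$hu+y+\mu-h-\lambda^{-1}e^{\lambda y-1}\E_{s,a}e^{\lambda(\mu-W)}$, and the
expectation is at most one by \eqref{eq:exp}.

Let $d_t$ be the labels after round $t$. We claim that $d_t(s)\ge f_u(x)$
whenever $u\le t$ and $x\le\Vs(s)$. This holds for $t=0$ by (a), and at the
goal by (b). Assume it up to $t-1$. Then \eqref{eq:key} and (c) give
\begin{equation}
Td_{t-1}(s)\ge f_u(x)\qquad(u\le t,\ x\le\Vs(s)). \label{eq:step}
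\end{equation}
Together with (a), this proves the claim for states still in $X$.

Now let $s$ be first active in a round $t_0\le t$. Since
$d_{t_0-1}\le(t_0-1)h$, this means $Td_{t_0-1}(s)<ht_0$. By \eqref{eq:step} at
$t_0$ and the equality case of (a), $\Vs(s)+b-\mu t_0<1/\lambda$. Thus for all
$x\le\Vs(s)$,
\[
u(x)<t_0+\frac{\log(1/\eta)}{\lambda\mu}\le t_0+N-1 .
\]
When $s$ leaves $X$ after round $t_0+N-1$, the claim for that round and (b)
give $d(s)\ge(1-\eta)\Vs(s)$. By (b) again, $s$ satisfies the claim in all
later rounds. This completes the induction and the proof.
\end{proof}

\subsection{The Multiscale Algorithm}

Under a polynomial moment bound, rare outcomes land far above the floor, where
labels are still too low. Algorithm~\ref{alg:multi} corrects for them by
looking ahead. To settle an interval of labels of length $\Lambda_j$, it first
passes over an interval twice as long. It then returns and passes over the
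original interval with the improved labels. Each pass is made of calls at the
next smaller scale.

The scales are as follows. Put
\[
B=n\kappa^{p/(p-1)},\quad G_j=72\cdot9^j\kappa^p,\quad
u_j=\frac{\Lambda_j^{p-1}}{2G_j}.
\]
Let $\Lambda_0$ be the least integer with $u_0\ge9^{8/(p-1)}$. While
$\Lambda_j<B$, set $\Lambda_{j+1}=b_j\Lambda_j$, where
\begin{equation}
b_j=\min\big\{\lfloor u_j^{1/3}\rfloor,\
\max\{3,\lceil B/\Lambda_j\rceil\}\big\}. \label{eq:ratio}
\end{equation}
Let $J$ be the first index with $\Lambda_J\ge B$.

\begin{algorithm}[t]
\caption{Multiscale rising floor}
\label{alg:multi}
\begin{algorithmic}[1]
\State $d\gets0$
\State call $\textsc{Refine}(J,0,\Sset\setminus\{g\})$ a total of
$\lceil\log_2(B/\eta)\rceil$ times
\State \Return $d$
\Procedure{Refine}{$j,\alpha,X$}
\If{$j=0$}
  \State $X'\gets\{s\in X:d(s)\ge\alpha\}$
  \State $\textsc{Round}(\alpha+th,X')$ for $t=1,\dots,8\Lambda_0$
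\Else
  \For{$r=2,1$} \Comment{two passes}
    \State $X'\gets X$
    \For{$i=0,\dots,rb_{j-1}-1$}
      \State if $i\ge4$, remove from $X'$ the states active during call $i-4$
      of this pass
      \State $\textsc{Refine}(j-1,\alpha+i\Lambda_{j-1},X')$
      \Comment{call $i$}
    \EndFor
  \EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

As an example, take any connected undirected graph with costs in $[1,\chi]$ and
one action aimed at each neighbor. Suppose that the robot lands at a random
graph distance $D$ from its aim, with $\E D\le\rho<1$ and $\E D^p\le M^p$. The
largest difference $L$ of $\Vs$ across an edge satisfies $L\le\chi+\rho L$ by
the Bellman equation. Since $|W|\le\chi+L(D+1)$, Proposition~\ref{prop:main}
applies with $\kappa=\chi+\chi(M+1)/(1-\rho)$. The skids may have unbounded
length and infinite variance.

\subsection{Navigation Maps}

On maps, condition \eqref{eq:exp} holds automatically. The reason is the
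following regularity property.

\begin{proposition}[Regularity]\label{prop:lip}
On every map, the values of $\Vs$ at adjacent cells differ by at most
$L=18000\,\chi/(1-\eps)^2$. For $\eps<1/2$ one may also take
$L=\chi/(1-2\eps)$.
\end{proposition}

The second bound comes from a single Bellman inequality. The first covers the
case in which most moves slip, and its proof in Appendix~\ref{app:lip} uses the
quadratic volume growth of the grid.

\begin{proposition}[All maps and all slips]\label{prop:map}
Let $\xi=L+\nu L^2$ and $0<\eta\le1/2$. On every map, \eqref{eq:exp} holds with
$1/\lambda=8L+74\nu L^2$, and Algorithm~\ref{alg:pass} computes
\begin{enumerate}
\item[(i)] labels with $(1-\eta)\Vs\le d\le\Vs$, using $O(\xi\log(1/\eta))$
backups per cell and time $O(\xi n\log(1/\eta))$;
\item[(ii)] a policy with $J^\pi\le\Vs/(1-\eta)$, which is optimal if
$\eta<\mathrm{gap}$, in time $O(\xi n\log(nL/\eta))$.
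\end{enumerate}
If the costs $c(s,a)$ are independent with densities at most $\phi$, the policy
in (ii) is optimal with probability at least $1-4n\phi\eta$.
\end{proposition}

\begin{proof}
Fix $(s,a)$ and let $Y=\Vs(s')-\Vs(s)$, so that $W=c(s,a)-(Y-\E Y)$. Without a
crash $|Y|\le L$, and with a crash $Y=-\Vs(s)$. If $q\equiv0$, then
$\operatorname{Var}Y\le4\eps L^2$. Otherwise let $\bar q$ be the largest crash
probability of a neighbor of $s$. Some action enters that neighbor with
probability $\max(1-\eps,\eps/2)\ge1/3$. Its Bellman inequality gives
$\bar q\Vs(s)\le3(\chi+L)\le6L$. Every action at $s$ crashes with probability
at most $\bar q$, so $\E Y\ge-7L$ and $\E Y^2\le L^2+36L^2/q_{\min}$.

In both cases $Y-\E Y\le8L$ and $\operatorname{Var}Y\le37\nu L^2$. Since
$e^x\le1+x+x^2$ for $x\le1$,
\[
\E e^{-\lambda W}\le e^{-\lambda}(1+37\lambda^2\nu L^2)\le e^{-\lambda/2}.
\]
Proposition~\ref{prop:pass} gives the accuracy and the number of backups.

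For the running time, consider a cell that has never been active. Each of its
action values is an affine function of the floor. We can therefore compute in
constant time the round in which it would become active if no individually
stored label changed. We keep the cell in a bucket for that round, as in Dial's
algorithm \cite{dial}, and recompute the bucket whenever a neighbor is backed
up. There are at most $4nL+N$ rounds, so the time is $O(nN+nL)$. This proves
(i). For (ii), use accuracy $\eta/(nL)$ in (i) and apply
Lemma~\ref{lem:greedy}.

The last claim is the usual isolation argument \cite{mvv}. Fix all costs except
$c(s,a)$. If $a$ is not optimal at $s$, then $\Vs$ is the optimal value of the
problem with $(s,a)$ deleted. Hence $\Qs(s,a)-\Vs(s)$ equals $c(s,a)$ plus a
number that does not depend on $c(s,a)$. It lies in $(0,\eta]$ with probability
at most $\phi\eta$. Now sum over the at most $4n$ pairs.
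\end{proof}

For $q\equiv0$, $\eps\le2/3$ and $\eps\chi\ge20$, part (i) uses
$O(\eps\chi^2\log(1/\eta))$ backups per cell. This is optimal in the following
class.

\begin{definition}
A \emph{backup planner} starts from $d=0$ and performs two kinds of operations
in any order. A paid backup raises one label $d(s)$ to at most $Td(s)$. A free
step raises the common label of all non-goal states that have never had a paid
backup, to a value that is at most $Td(s)$ for each of them.
\end{definition}

The class contains Algorithm~\ref{alg:pass}. It also contains value iteration
from zero with any synchronous, asynchronous or prioritized schedule.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\eps\le2/3$, $\eps\chi\ge20$ and $\eta\le10^{-3}$. There are arbitrarily
large maps with $q\equiv0$ on which every backup planner needs
$\Omega(n\,\eps\chi^2\log(1/\eta))$ paid backups to reach $d\ge(1-\eta)\Vs$.
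\end{proposition}

The proof is in Appendix~\ref{app:lower}.

\subsection{Online Navigation}

Suppose now that the costs of a map are unknown. Each step reveals $c(s,a)$
plus independent mean zero noise in $[-\beta,\beta]$. The robot runs $K$
episodes from $s_0\ne g$. Put $v=\Vs(s_0)$ and
$R_K=\sum_{k\le K}(J^{\pi_k}(s_0)-v)$.

Before episode $k$, a pair with $i\ge1$ samples and empirical mean $\hat c$
receives the cost $\hat c-r(i)$, clipped to $[1,\chi]$, where
\[
r(i)=\beta\sqrt{2\log(16nKi^2)/i}.
\]
An unsampled pair receives cost one. The robot follows the policy $\pi_k$ that
Proposition~\ref{prop:map}(ii) gives for these costs with $\eta=1/(4K)$.

\begin{proposition}[Regret]\label{prop:regret}
On every map this learner plans in time $O(n\log(nK))$ per episode, and
\[
\E R_K\le16\beta\sqrt{nvK\log(64nv^2K^3)}+O(n\log(2K)).
\]
The implied constants depend only on $\eps$, $\chi$ and $\nu$.
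\end{proposition}

The proof is in Appendix~\ref{app:regret}. The corresponding bound in
\cite{dora} is $\tilde O(\sqrt{\tau_{\max}nK})$ for fixed cost and noise
scales. It assumes a converged inner loop, the sign condition in every
optimistic model, and a bound $\tau_{\max}$ on the hitting times of all
executed policies. None of these is assumed here.

\section{Discussion}\label{sec:disc}

\subsection{Sign and Size of the Reduced Costs}

By \eqref{eq:key}, the optimal value always decreases on average along an
optimal trajectory. Causality asks it to decrease at every step. A moment bound
asks only that the average decrease become visible after a limited number of
steps. The instances of Proposition~\ref{prop:one} show what a first moment
fails to exclude. There almost the whole decrease happens in one rare jump, and
sorting states by value says little about the order of dependence.

\subsection{Limitations}

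Our algorithms replace the shortest path oracle, and we prove nothing about the
damped iteration of DORA itself. They return approximate values. The policy is
guaranteed to be exactly optimal only once $\eta<\mathrm{gap}$, which costs a
factor $\log(1/\mathrm{gap})$ in the worst case. The bounds for maps are
polynomial in $\chi$, and $\chi$ includes the expected crash penalty.
Proposition~\ref{prop:lower} shows that backup planners cannot avoid this, but
it does not apply to methods that solve linear systems. Finally, the constants
are large and we report no experiments.

\section{Conclusion}\label{sec:concl}

Nearly linear planning time for stochastic shortest paths requires neither
causality nor nonnegative reduced costs. Any bounded moment of order above one
is enough, and order one already contains the general discounted problem. On
navigation maps with fixed parameters, a single pass with a number of backups
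per cell independent of the map reaches any fixed relative accuracy. It remains
open whether other methods can solve all maps in nearly linear time with only
logarithmic dependence on the cost ratio.

\appendices

\section{Formal Statements and Proofs}

\subsection{The Multiscale Algorithm}\label{app:multi}

Throughout this subsection the hypothesis of Proposition~\ref{prop:main} holds.
Note that $\kappa\ge1$ by \eqref{eq:key}.

\begin{lemma}[Scales]\label{lem:scales}
We have $\max\Vs\le B\le\Lambda_J\le3n\Lambda_0$, $u_J\ge1$, and
$3\le b_j\le u_j^{1/3}$ for $j<J$. Moreover,
$J=O(1+\log\log(3n)/(p-1))$.
\end{lemma}

\begin{proof}
Let $\Vs(s)$ exceed the next smaller value of $\Vs$ by $\Gamma>0$. At an
optimal action, $W\le0$ or $W\ge\Gamma$. Hence
$1\le\E W\le\Gamma^{1-p}\kappa^p$, that is, $\Gamma\le\kappa^{p/(p-1)}$.
Summing these differences gives $\max\Vs\le B$. Also $B\le n\Lambda_0$, and
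\eqref{eq:ratio} gives $\Lambda_J\le\max(\Lambda_0,3B)$.

We have $u_{j+1}=u_jb_j^{p-1}/9$. For $j<J-1$ the first entry attains the
minimum in \eqref{eq:ratio}. By induction from $u_0\ge9^{8/(p-1)}$, such $j$
satisfy $n\ge b_j\ge u_j^{1/4}$ and $u_{j+1}\ge u_j^{1+(p-1)/8}$. This bounds
$J$ and shows that $b_j\ge3$ for all $j<J$. Finally, $u_J\ge u_0/9\ge1$.
\end{proof}

The next lemma is the core of the argument. The shift $z$ stands for the error
already committed below level $\alpha$, and $\theta$ measures the error above
it.

\begin{lemma}[One call]\label{lem:call}
Let $z,\theta\ge0$, $y=\Vs-z$ and $\Lambda=\Lambda_j$. Suppose that on entry to
$\textsc{Refine}(j,\alpha,X)$:
\begin{itemize}
\item[(H1)] $d\ge y\wedge\alpha$ everywhere, and $d\ge y$ outside $X$;
\item[(H2)] $d(s)\ge x-\theta(x-\alpha+\Lambda)_+^p$ for all $s$ and all
$x\le y(s)$.
\end{itemize}
Then:
\begin{itemize}
\item[(C1)] on exit, $d\ge(y-G_j\Lambda\theta)\wedge(\alpha+\Lambda)$;
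\item[(C2)] every state active during the call has $y(s)<\alpha+4\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition (H1) implies the inequality in (H2) for $x\le\alpha$, whatever
$\theta$ is. For $x>\alpha$ it implies the inequality with
$\theta=\Lambda^{1-p}$, because the right side is then below $\alpha$. So we
may assume $\theta\le\Lambda^{1-p}$. We use induction on $j$.

\emph{A one step estimate.} The derivative of $x_+^p$ changes by at most
$p|w|^{p-1}$ over an interval of length $|w|$. Hence
$(x-w)_+^p\le x_+^p-px_+^{p-1}w+|w|^p$. Taking expectations and using
convexity,
\begin{equation}
\E_{s,a}(x-W)_+^p\le(x-c(s,a))_+^p+\kappa^p. \label{eq:mom}
\end{equation}
Let $\tau_t=\alpha+th$. Fix a real $b$ and $\vartheta\ge0$ with
$\gamma:=\vartheta\kappa^p\le3/4$. Say that a vector $U$ satisfies $S_t$ at $s$
if
\[
U(s)\ge x-\vartheta(x-\tau_t+b)_+^p\quad\text{for all }x\le y(s)-t\gamma .
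\]
If $U$ satisfies $S_{t-1}$ everywhere, then $TU$ satisfies $S_t$ at every
$s\ne g$. Indeed, for $x\le y(s)-t\gamma$, \eqref{eq:key} gives
$x+\gamma-W\le y(s')-(t-1)\gamma$. With $c=c(s,a)$, \eqref{eq:mom} then yields
\[
c+\E_{s,a}U(s')\ge x-\vartheta(x+\gamma-c-\tau_{t-1}+b)_+^p ,
\]
and $\gamma-c\le-h$.

\emph{The case $j=0$.} Here $\Lambda^{p-1}\ge144\kappa^p$. States with
$d(s)<\alpha$ have $d(s)\ge y(s)$ by (H1), so $d\ge y$ outside $X'$. Let $d_t$
be the labels after round $t$.

For (C1), take $\vartheta=9\theta$ and $b=\Lambda$. We show that $d_t$
satisfies $S_t$. For $t=0$ this follows from (H2), and outside $X'$ it follows
from $d\ge y$. If $s\in X'$ and $d_t(s)<\tau_t$, then $d_t(s)=Td_{t-1}(s)$ and
the one step estimate applies. If $d_t(s)\ge\tau_t$, only $x>\tau_t$ needs
checking. As $\tau_t\le\alpha+2\Lambda$, such $x$ satisfy
$x-\alpha+\Lambda\le3(x-\tau_t+\Lambda)$, and (H2) suffices. At $t=8\Lambda$ we
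have $\tau_t-b=\alpha+\Lambda$ and $t\gamma=G_0\Lambda\theta$. Taking
$x=(y(s)-t\gamma)\wedge(\alpha+\Lambda)$ gives (C1).

For (C2), take $\vartheta=\Lambda^{1-p}/p$ and $b=(1-1/p)\Lambda$. The right
side of $S_t$ is now at most $x\wedge\tau_t$, and it equals $\tau_t$ at
$x=\tau_t+\Lambda/p$. Let $U_t=d_t\wedge\tau_t$. Then $U_0\ge y\wedge\alpha$.
Also $U_t\ge\tau_t\wedge TU_{t-1}$ on $X'$, and $U_t\ge y\wedge\tau_t$
elsewhere. By induction $U_t$ satisfies $S_t$. A state active in round $t$ has
$TU_{t-1}(s)<\tau_t$, so the one step estimate forces
\[
y(s)<\tau_t+\Lambda/p+t\gamma\le\alpha+4\Lambda .
\]

\emph{One pass for $j\ge1$.} Write $\Lambda'=\Lambda_{j-1}$, $G'=G_{j-1}$ and
$\alpha_i=\alpha+i\Lambda'$. Suppose that at the start of a pass, for every
call $i$ of that pass,
\begin{equation}
d(s)\ge x-\theta'(x-\alpha_i+\Lambda')^p\quad\text{if }\alpha_i<x\le y(s).
\label{eq:passhyp}
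\end{equation}
Put $\theta''=\theta'\wedge(\Lambda')^{1-p}$ and
$y_i=y-iG'\Lambda'\theta''$. We check by induction on $i$ that call $i$
satisfies (H1) and (H2) with $y_i$ and $\theta''$.

The bound $d\ge y_i\wedge\alpha_i$ is (C1) for the previous call, or the given
(H1) if $i=0$. A state removed during this pass was active in some call
$i'\le i-4$. By (C2) for that call, it has
$y_i\le y_{i'}<\alpha_{i'}+4\Lambda'\le\alpha_i$, and therefore $d\ge y_i$.
States outside $X$ have $d\ge y\ge y_i$. This gives (H1). Condition (H2)
follows from \eqref{eq:passhyp} and the first paragraph of the proof.

The pass with parameter $r$ thus ends with
\begin{equation}
d\ge(y-rG'\Lambda\theta')\wedge(\alpha+r\Lambda). \label{eq:passend}
\end{equation}
Moreover, $y-y_i\le2G'\Lambda(\Lambda')^{1-p}=\Lambda/u_{j-1}\le\Lambda$. A
state active in call $i$ therefore has
\[
y<\alpha_i+4\Lambda'+\Lambda\le\alpha+3\Lambda+3\Lambda'\le\alpha+4\Lambda,
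\]
which is (C2).

\emph{The two passes.} Let $b=b_{j-1}=\Lambda/\Lambda'$. In the first pass,
$x>\alpha_i$ implies $x-\alpha+\Lambda\le3b(x-\alpha_i+\Lambda')$. So (H2)
gives \eqref{eq:passhyp} with $\theta'=9b^p\theta$. By \eqref{eq:passend}, this
pass ends with $d\ge(y-\mathcal E)\wedge(\alpha+2\Lambda)$, where
\[
\mathcal E=18G'\Lambda b^p\theta
=9\theta(\Lambda')^p\,\frac{b^{p+1}}{u_{j-1}}\le9\theta(\Lambda')^p .
\]
In the second pass \eqref{eq:passhyp} holds with $\theta'=9\theta$. For
$x\le\alpha+2\Lambda$ this follows from $d(s)\ge x-\mathcal E$. For larger $x$
it follows from (H2), since $\alpha_i\le\alpha+\Lambda$ gives
$x-\alpha+\Lambda\le3(x-\alpha_i)$. Now \eqref{eq:passend} with $r=1$ is (C1),
because $G_j=9G'$.
\end{proof}

\begin{lemma}[Work]\label{lem:work}
One call of $\textsc{Refine}(J,0,\Sset\setminus\{g\})$ can be executed in time
$O(8^J\Lambda_0\,m\log^2m)$.
\end{lemma}

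\begin{proof}
By the removal rule, a state is active in at most four calls of each pass. It
is therefore active in at most $8^J$ calls at scale zero, and in at most
$8^{J+1}\Lambda_0$ rounds. It is removed and later restored $O(8^J)$ times. The
total number of rounds is $8\cdot3^J\Lambda_J=O(3^Jn\Lambda_0)$.

Each state either stores its label explicitly or belongs to a group that shares
one label, a multiple of $h$. Initially all states are explicit. Active states
and removed states are made explicit. In a round at level $\tau$, the updated
states that are not active are merged into one group with label $\tau$,
together with any group that already has this label. After the round every
group has label at least $\tau$. The next round has level at most $\tau+h$,
because a call at $(j,\alpha)$ ends at level $\alpha+\Lambda_j+\Lambda_0$.
Consequently, before a round at level $\tau$, all groups have labels at least
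$\tau-h$, and only the group with label $\tau-h$ is updated.

Put $\zeta=\tau-h$. A member $s$ of that group is active exactly when, for some
$a$,
\[
\sum_{s'}P(s'|s,a)\,(\zeta-d(s'))_+>c(s,a)-h .
\]
Only explicit states, including $g$, contribute to the sum. The condition thus
has the form $\zeta>\mathrm{key}(s)$, where the key depends only on explicit
labels and may be infinite. For each action we keep its explicit successors in
a balanced tree, ordered by label, with partial sums of $P$ and $Pd$. A heap
over the actions then maintains the key in time $O(\log m)$ per affected
transition. Each group keeps its keys in a heap. We merge smaller groups into
larger ones, at amortized cost $O(\log^2m)$ per insertion or deletion.

The explicit states that are not removed are kept in a search tree ordered by
label. A round extracts those with labels in $[\alpha,\tau)$ and evaluates them
directly. Each is either active or joins a group. In the second case we charge
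the work to the event that made it explicit. So each state causes
$O(8^J\Lambda_0)$ events, and each event costs $O(\log^2m)$ per transition into
or out of that state. Each round has a further overhead of $O(\log m)$.
\end{proof}

\emph{Proof of Proposition~\ref{prop:main}.} Suppose that
$\Vs-d\le\mathcal E$ before a top level call. Since $d\ge0$,
Lemma~\ref{lem:call} applies with $z=0$, $\alpha=0$ and
$\theta=\mathcal E/\Lambda_J^p$. Since $\Lambda_J\ge\max\Vs$, the error after
the call is at most $\mathcal E/(2u_J)\le\mathcal E/2$. The initial error is at
most $B$, so the final error is at most $\eta$. The time bound follows from
Lemmas~\ref{lem:scales} and~\ref{lem:work}, since
$\Lambda_0\le C_p\kappa^{p/(p-1)}$. \hfill$\blacksquare$

\subsection{Regularity on Maps}\label{app:lip}

\emph{Proof of Proposition~\ref{prop:lip}.} For a free cell $s$ and a direction
$a$, let $\delta_a(s)=\Vs(s+a)-\Vs(s)$ if $s+a$ is free, and $\delta_a(s)=0$
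otherwise. Let $a',a''$ be the directions perpendicular to $a$. Ignoring
crashes can only increase the expected next value, so
\begin{equation}
0\le\chi+(1-\eps)\delta_a+\tfrac\eps2(\delta_{a'}+\delta_{a''}).
\label{eq:bell}
\end{equation}
This also holds at $g$, where all $\delta_a\ge0$. Applying it at the most
negative $\delta_a(s)$ gives the bound $\chi/(1-2\eps)$ for $\eps<1/2$.

For the general bound let $\rho=1-\eps$ and define at each cell
\begin{gather*}
\Delta=\sum_a\delta_a,\qquad
A=|\delta_{\rm E}-\delta_{\rm W}|+|\delta_{\rm N}-\delta_{\rm S}|,\\
R=A+|\Delta| .
\end{gather*}
Adding \eqref{eq:bell} for the better horizontal and the better vertical
direction gives $\rho A\le\Delta+4\chi$. Hence
\begin{equation}
\Delta\ge-4\chi,\qquad R\le(2\Delta+12\chi)/\rho. \label{eq:R}
\end{equation}

First we bound the differences by $R$. For perpendicular directions,
$|\delta_a+\delta_{a'}|\le R/2$, as the identity
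$2(\delta_{\rm E}+\delta_{\rm N})=\Delta+(\delta_{\rm E}-\delta_{\rm W})
+(\delta_{\rm N}-\delta_{\rm S})$ and its rotations show. Walk counterclockwise
around the unit square $s_0=s$, $s_1=s+a$, $s_2$, $s_3$, $s_4=s_0$, stopping
before the first blocked cell. Let $x_i$ be the value of $\delta$ at $s_i$ in
the direction of $s_{i+1}$. Then $|x_i-x_{i-1}|\le R(s_i)/2$. Either the walk
is blocked and its last $x_i$ is zero, or $x_0+\dots+x_3=0$. In both cases
$x_0x_i\le0$ for some $i$. So $|\delta_a(s)|$ is at most half the sum of $R$
over the free cells among $s_1,s_2,s_3$.

Next fix adjacent cells $o,o'$ with $\Vs(o)>\Vs(o')$. Put $\theta=\rho/14$,
$\omega(s)=e^{-\theta\|s-o\|_\infty}$, and
\[
Z=\sum_s\omega(s),\qquad\Gamma=\sum_s\omega(s)\sum_a|\delta_a(s)| .
\]
Then $Z\le1+\sum_{i\ge1}8ie^{-\theta i}\le9/\theta^2$. A given cell occurs at
most twelve times as $s_1$, $s_2$ or $s_3$, so
\begin{equation}
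\Gamma\le6e^{\theta}\sum_s\omega R\le7\sum_s\omega R. \label{eq:Gamma}
\end{equation}
Adjacent cells satisfy
$|\omega(s)-\omega(s')|\le\frac\theta2(\omega(s)+\omega(s'))$. For any set $F$
of free cells, pairing the two terms of each edge inside $F$ therefore gives
\begin{equation}
\sum_{s\in F}\omega\Delta\le\frac{\theta\Gamma}2
+\sum_{\substack{s\in F,\ s'\notin F\\ \text{free, adjacent}}}
\omega(s)\big(\Vs(s')-\Vs(s)\big). \label{eq:parts}
\end{equation}
With $F=\Sset$, inequalities \eqref{eq:R} to \eqref{eq:parts} give
$\Gamma\le\Gamma/2+84\chi Z/\rho$, that is, $\theta\Gamma\le12\chi Z$.

Finally take $F=\{s:\Vs(s)\ge\Vs(o)\}$. All boundary terms in \eqref{eq:parts}
are negative, and one of them is $\Vs(o')-\Vs(o)$. The left side is at least
$-4\chi Z$. Hence
\[
\Vs(o)-\Vs(o')\le10\chi Z\le17640\,\chi/\rho^2 .
\]
\hfill$\blacksquare$

\subsection{The Lower Bound}\label{app:lower}

\emph{Proof of Proposition~\ref{prop:lower}.} Let
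$j=\lfloor\eps(\chi-1)/6\rfloor$ and $\ell=3j+1$. Then $j\ge3$ and
$j\ge\eps\chi/12$. The map is a horizontal corridor of width one, with the goal
at its west end followed by any number of segments of $\ell$ cells. Number the
cells of a segment $1,\dots,\ell$ from the west, and call the preceding cell
$0$. At $x<\ell$ the actions north and south cost one. At $x=\ell$ the action
west costs one. All other actions cost $\chi$. The cheap actions average a
function $f$ by
\begin{align*}
Mf(x)&=(1-\eps)f(x)+\tfrac\eps2\big(f(x-1)+f(x+1)\big),\\
Mf(\ell)&=\eps f(\ell)+(1-\eps)f(\ell-1),
\end{align*}
where the first line is for $x<\ell$. The optimal value has increments
\[
\Vs(x)-\Vs(x-1)=\frac1{1-\eps}+\frac{2(\ell-x)}\eps .
\]
Indeed, these satisfy the Bellman equation with equality at the cheap actions.
The other actions are no better, since $\chi\ge1+2(\ell-1)/\eps$ and
$\chi\ge\eps/(2-2\eps)$. Let $\bar v$ be the sum of the increments over a
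segment.

Let $d_\infty$ be the final labels. On a segment define the current error
\[
e(x)=\Vs(x)-d(x)-\big(\Vs(0)-d_\infty(0)\big).
\]
A backup planner preserves $d\le Td$, so $e\ge Me$ at all times. Also
$e(0)\ge0$. Thus $e$ is concave, nondecreasing and nonnegative, and
$e(x)\ge e(\ell)x/\ell$. The final values of $e(\ell)$ sum over the segments to
the error at the east end. So at least half of the segments end with
$e(\ell)\le2\eta\bar v$. Fix one of them.

Consider the blocks $\{1,\dots,j\}$ and $\{2j+1,\dots,3j\}$. As long as each
contains a cell without a paid backup, these two cells have equal labels, and
so
\[
e(\ell)\ge\Vs(2j+1)-\Vs(j)=(j+1)\bar v/\ell\ge\bar v/3 .
\]
Hence there is a moment at which $e(\ell)\ge\bar v/3$, and after which every
change of a label in one of the blocks, say $I$, is paid.

Start a phase at this or any later moment. Let $e_0$ be the current value of
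$e(\ell)$, and let $f(x)=x/\ell$. Whenever the label of a cell $x\ge1$ of the
segment is raised, replace $f(x)$ by $Mf(x)$, treating a free step one cell at
a time. The new $e(x)$ is at least the old $Me(x)$, so $e\ge e_0f$ throughout.

The energy $\sum_{x=1}^{\ell}(f(x)-f(x-1))^2$ starts at $1/\ell$. An update at
$\ell$ does not increase it. An update at $x<\ell$ that changes $f(x)$ by
$\delta$ lowers it by $(4/\eps-2)\delta^2\ge2\delta^2/\eps$. By the
Cauchy--Schwarz inequality, $k$ paid backups lower $\sum_If$ by at most
$\sqrt{k\eps/(2\ell)}$. This is at most $j/12$ for
\[
k\le k_0=\lfloor j^2\ell/(72\eps)\rfloor=\Omega(\ell\eps\chi^2),
\]
and $k_0\ge1$. Initially $\sum_If\ge j/6$, so $\max_If\ge1/12$ remains true.
Therefore a phase with at most $k_0$ paid backups in the segment ends with
$e(\ell)\ge e_0/12$.

Going from $\bar v/3$ to $2\eta\bar v$ thus takes at least
$k_0\log_{12}(1/(72\eta))=\Omega(k_0\log(1/\eta))$ paid backups in the segment.
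Summing over half of the segments gives the claim. \hfill$\blacksquare$

\subsection{Regret of the Online Learner}\label{app:regret}

\emph{Proof of Proposition~\ref{prop:regret}.} The costs $c_k$ used in episode
$k$ lie in $[1,\chi]$. So Proposition~\ref{prop:map} applies with the same
$\lambda$ in every episode, which gives the running time. Let $V_k$ be the
optimal value for $c_k$. Under $c_k$, the policy $\pi_k$ costs at most
$(1+2\eta)V_k(s_0)$.

First, optimism. Let $\mathcal G_k$ be the event that every empirical mean
formed before episode $k$ is within its radius of the true mean. These events
are decreasing in $k$. By Hoeffding's inequality, each fails with probability
at most $4n\sum_i1/(8nKi^2)\le1/K$. Every $\pi_k$ has true cost at most
$2\chi^2v$, so the failures contribute at most $2\chi^2v$ in total.

On $\mathcal G_k$ we have $c_k\le c$, and so $V_k(s_0)\le v$. The expected
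length of the episode is then at most $2v$. Its regret is at most $2\eta v$
plus the expected sum of $c-c_k$ along it. At a pair with $i$ earlier samples,
$c-c_k\le\chi\wedge2r(i)$, where $r(0)=\infty$.

Second, repeated visits. By \eqref{eq:exp} and Lemma~\ref{lem:greedy} with
$\eta\le1/4$,
\[
\E_{s,\pi_k(s)}\,e^{\lambda V_k(s')}\le e^{\lambda V_k(s)-\lambda/4}.
\]
A trajectory from $s\ne g$ is therefore back at $s$ after $t$ steps with
probability at most $e^{-\lambda t/4}$. So the number of visits to a pair in
one episode is dominated by a geometric variable with mean $1+4/\lambda$. Let
$Z$ be the maximum of this number over the $K$ episodes. A union bound gives
$\E Z=O((1+1/\lambda)\log(2K))$.

Third, summation. The $i$th visit to a pair occurs in an episode that began
with at least $i-Z$ samples of it, and $r$ is decreasing. Suppose that the pair
has $M\ge1$ visits in the episodes for which $\mathcal G_k$ holds. These visits
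contribute at most
\[
\chi Z+2\sum_{i\le M}r(i)\le\chi Z+4\beta\sqrt{2M\log(16nKM^2)} .
\]
Let $\mathcal T\ge1$ be the total length of those episodes, so that
$\E\mathcal T\le2vK$. By the Cauchy--Schwarz inequality, the square root terms
sum over all pairs to at most
$4\beta\sqrt{8n\mathcal T\log(16nK\mathcal T^2)}$. This is concave and
increasing in $\mathcal T\ge1$, so Jensen's inequality gives the leading term.
The remaining terms are $O(n\log(2K))$ because $v\le nL$.
\hfill$\blacksquare$

\end{document}
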